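# A Short Proof of the Consistency Theorem for Stochastic Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic model selection predicts each observation with one hypothesis drawn from the current posterior. For a countable class containing the true distribution $\mu$, Poland bounded its cumulative Hellinger error in terms of the prior weight $w_\mu$, the prior entropy $\mathcal H$, and a worst-case entropy $\Pi$ called the entropy potential. We prove his bounds by a short stopping argument, which treats discrete and continuous observations alike. It also improves his explicit bound $(1+\Pi)[\log(1+\mathcal H)+\log w_\mu^{-1}]$ to $\mathcal H+\Pi\log w_\mu^{-1}$. The original argument relies on the claim that $\Pi$ decreases in expectation. We give a counterexample to this claim and to the one-step inequality derived from it, and we show that the inequality holds with a smaller potential.

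## 1 Introduction

"We balance probabilities and choose the most likely," says Holmes in *The Hound of the Baskervilles*. A learner who uses stochastic model selection balances the probabilities and then draws lots. It keeps consulting false hypotheses for as long as they have posterior weight. Poland [Pol06a, Pol06b] bounded the total cost of this habit over an infinite sequence of predictions. Our purpose is to derive his bound from elementary facts about entropy and conditional probability.

### 1.1 Structure and contributions

Section 2 describes the setting, states the theorem, and compares our argument with earlier work. Section 3 contains a self-contained proof, which ends with Section 3.2. Its one new step is Lemma 5. Section 3.3, which the proof does not use, refutes and repairs the one-step inequality of [Pol06b]. Numbered references to Poland's statements, including the corrections, concern that report.

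## 2 Discrete Bayesian Learning

### 2.1 What is given? Hypotheses, inputs, and observations

At time $t=1,2,\dots$ the learner receives an input $z_t\in\mathcal Z$ and then an observation $x_t\in\mathcal X$. The input is produced from the history $h_{<t}=(z_1,x_1,\dots,z_{t-1},x_{t-1})$ by an arbitrary, possibly randomized, rule. This includes fixed input sequences and the prediction of non-i.i.d. sequences.

The class $\mathcal C$ is finite or countable. For each input $z$, a hypothesis $\nu\in\mathcal C$ gives a probability density $\nu(\cdot|z)$ with respect to a reference measure shared by the class. For the mixed distributions of [Pol06b], take Lebesgue measure plus counting measure on the countably many atoms. Apart from the usual measurability, we assume no regularity. The observations are drawn from a *true* hypothesis $\mu\in\mathcal C$, and $\mathbf E_\mu$ is the corresponding expectation.

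### 2.2 How to predict? Mixing and sampling

The prior weights $w_\nu\in(0,1)$ sum to one. Let $w^t$ be the posterior given $h_{<t}$, so that $w^1=w$. Writing $\nu_t=\nu(\cdot|z_t)$, the Bayes mixture and the update are

$$
\xi_t=\sum_{\nu}w^t_\nu\,\nu_t,\qquad w^{t+1}_\nu=w^t_\nu\,\frac{\nu_t(x_t)}{\xi_t(x_t)}. \tag{1}
$$

*Stochastic model selection* predicts $\Xi_t=\nu_t$ with probability $w_\nu^t$, and $\mathbf E_\Xi$ averages over this choice. Errors are measured by the squared Hellinger distance $\Delta^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

### 2.3 The performance guarantee

Logarithms are natural, and $H(p)=-\sum_\nu p_\nu\log p_\nu$. Call a vector $u$ *admissible* for $w$ if $u_\mu=w_\mu$ and $0\le u_\nu\le w_\nu$ for all $\nu$. Put $|u|=\sum_\nu u_\nu$. The complexity of $\mu$, the entropy, and Poland's *entropy potential* are

$$
\mathcal K=\log w_\mu^{-1},\qquad \mathcal H=H(w),\qquad \Pi=\sup\{H(u/|u|): u\text{ admissible for }w\}.
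$$

The same quantities computed from $w^t$ are denoted by $\mathcal K_t,\mathcal H_t,\Pi_t$. We assume $\mathcal H<\infty$, since otherwise the bounds are void.

**Theorem 1** *If $\mu\in\mathcal C$, then for any inputs,*

$$
\sum_{t=1}^\infty \mathbf E_\mu\mathbf E_\Xi\,\Delta^2(\xi_t,\Xi_t)\;\le\;\mathcal H+\Pi\mathcal K\;\le\;(1+\Pi)\big[\log(1+\mathcal H)+\mathcal K\big], \tag{2}
$$

$$
\sum_{t=1}^\infty \mathbf E_\mu\mathbf E_\Xi\,\Delta^2(\mu_t,\Xi_t)\;\le\;2\big[1+\mathcal K+\Pi(\log\mathcal H+\mathcal K)\big]. \tag{3}
$$

*If $w_\mu\le\frac12$, the sum in (3) is also at most $8\,\Pi\mathcal K$.*

The last expression in (2) is the explicit bound (55) of [Pol06b, Theorem 19]. Since $1+\mathcal K\le w_\mu^{-1}$, the other assertions give both forms of the main theorem [Pol06b, Theorem 4], namely

$$
O\big(w_\mu^{-1}+\Pi(\log\mathcal H+\log w_\mu^{-1})\big)\qquad\text{and}\qquad O(\Pi\log w_\mu^{-1}).
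$$

The second form has to be read with $w_\mu$ bounded away from one. Indeed, take two hypotheses with disjoint predictions and $w_\mu=1-\varepsilon$. The first step costs $2\varepsilon$, whereas $\Pi\mathcal K=o(\varepsilon)$.

### 2.4 Implication: almost sure consistency

**Corollary 2** *If $\mu\in\mathcal C$ and $\mathcal H<\infty$, then $\Delta^2(\mu_t,\Xi_t)\to0$ almost surely.*

Indeed, $\Pi$ is finite by (6) below. So the series $\sum_t\Delta^2(\mu_t,\Xi_t)$ has finite expectation and converges almost surely.

### 2.5 Discussion

The only earlier argument for these bounds that we know is Poland's. In [Pol06b] it consists of a Lagrangian analysis followed by a discretization of $\mathcal X$ (Lemma 12), a description of the maximizer defining $\Pi$ (Proposition 16), and an analysis of active sets and Hessians (Theorem 17 and Lemma 18). The last part is meant to show that $\Pi_t$ decreases in expectation. None of these steps is needed here, because we use $\Pi$ only at the prior and only through its definition.

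Our starting point is known. If the true hypothesis were drawn from the prior, the total expected information gain would be at most $\mathcal H$. Passing to a fixed $\mu$ then costs a factor $w_\mu^{-1}$. This is the loose bound of [Pol06b, Lemma 9 and Theorem 10]. The same accounting appears in reinforcement learning [OLH13, CCH19, CCH20], and its Bayesian half appears in the analysis of Thompson sampling [RV16].

To avoid the factor $w_\mu^{-1}$, we stop when the posterior weight of $\mu$ first reaches a level $a$, and afterwards integrate over $a$. This pattern is borrowed from the maximal inequalities of Ville and Doob [Vil39, Doo53]. What we add is the observation that $\Pi$ bounds the entropy of a hypothesis drawn from the prior, conditioned on *any event that is certain under $\mu$*. One such event per level suffices.

## 3 Technical results

We use two standard inequalities. Let $D(p\|q)=\int p\log(p/q)$. From $\log y\le y-1$ we get

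$$
D(p\|q)=-2\int p\log\sqrt{q/p}\;\ge\;2-2\int\sqrt{pq}\;=\;\Delta^2(p,q). \tag{4}
$$

The nonnegativity of $D$ gives Gibbs' inequality for distributions on $\mathcal C$:

$$
H(p)\le\sum_\nu p_\nu\log(1/q_\nu). \tag{5}
$$

Under $p$, the negative part of $\log(p/q)$ has expectation at most one. Expectations of log-likelihood ratios may therefore be added, as we do below.

For admissible $u$, (5) gives $w_\mu H(u/|u|)\le|u|\,H(u/|u|)\le\sum_\nu u_\nu\log(1/w_\nu)\le\mathcal H$. Since $w$ itself is admissible,

$$
0<\mathcal H\le\Pi\le\mathcal H/w_\mu. \tag{6}
$$

We also need Solomonoff's bound for the mixture [Sol78], and include its usual proof.

**Lemma 3** $\;\sum_{t}\mathbf E_\mu\Delta^2(\mu_t,\xi_t)\le\mathcal K$.

**Proof.** By (1), $\sum_{t\le T}\mathbf E_\mu D(\mu_t\|\xi_t)=\mathbf E_\mu\log(w_\mu^{T+1}/w_\mu)\le\mathcal K$ for every $T$. Apply (4). □

### 3.1 Stochastic model selection and information gain

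Define the *information gain* at time $t$ by

$$
I_t=\sum_\nu w^t_\nu\,D(\nu_t\|\xi_t).
$$

By (4), $\mathbf E_\Xi\Delta^2(\xi_t,\Xi_t)\le I_t$. Our task is thus to bound $\sum_t\mathbf E_\mu I_t$.

Consider an auxiliary experiment. Draw a hypothesis $N$ once from the prior, and generate all observations from $N$, with the same input rule as before. The symbols $\mathbf P$ and $\mathbf E$ without a subscript refer to this experiment. Conditioning on $N=\mu$ recovers the actual process. If $\mathcal F_t$ is the $\sigma$-field generated by $(h_{<t},z_t)$, then Bayes' theorem gives

$$
\mathbf P(N=\nu\mid\mathcal F_t)=w_\nu^t. \tag{7}
$$

In particular, as $I_t$ is $\mathcal F_t$-measurable,

$$
w_\mu\,\mathbf E_\mu I_t=\mathbf E\big[\mathbb 1_{N=\mu}\,I_t\big]=\mathbf E\big[w^t_\mu I_t\big]. \tag{8}
$$

**Lemma 4** *For every $s\ge1$, $\;\mathbf E\big[\sum_{t\ge s}I_t\bigm|\mathcal F_s\big]\le\mathcal H_s$.*

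**Proof.** By (1) and (7), $I_t=\mathbf E[\log(w_N^{t+1}/w_N^t)\mid\mathcal F_t]$. Hence

$$
\mathbf E\Big[\sum_{t=s}^T I_t\Bigm|\mathcal F_s\Big]=\mathbf E\Big[\log\frac{w_N^{T+1}}{w_N^s}\Bigm|\mathcal F_s\Big]\le\mathbf E\Big[\log\frac1{w_N^s}\Bigm|\mathcal F_s\Big]=\mathcal H_s .
$$

Let $T\to\infty$. □

### 3.2 Entropy potential and the proof of the theorem

The next lemma says that little information is gained while $\mu$ has large weight.

**Lemma 5** *For $0<a\le1$,*

$$
\mathbf E\sum_{t:\,w^t_\mu\ge a}I_t\;\le\;\min\Big\{\mathcal H,\ \frac{w_\mu\Pi}{a}\Big\}.
$$

**Proof.** The bound $\mathcal H$ follows from Lemma 4 with $s=1$. For the other bound, let $\tau$ be the first $t$ with $w_\mu^t\ge a$, or $\infty$ if there is none. Set

$$
B=\{\tau<\infty\}\cup\{N=\mu\},\qquad q_\nu=\mathbf P(N=\nu\mid B).
$$

The vector $u_\nu=\mathbf P(B\cap\{N=\nu\})$ is admissible for $w$, and $q=u/|u|$. Therefore $H(q)\le\Pi$.

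Since $\{\tau=s\}\in\mathcal F_s$, (7) gives $a\,\mathbf P(\tau=s)\le\mathbf P(\tau=s,\,N=\mu)$ for every finite $s$. Consequently,

$$
a\,\mathbf P(B)\le\mathbf P(\tau<\infty,\,N=\mu)+\mathbf P(\tau=\infty,\,N=\mu)=w_\mu .
$$

Finally, (5) and (7) give $\mathcal H_s\le\mathbf E[\log(1/q_N)\mid\mathcal F_s]$. Using first Lemma 4 and then this inequality,

$$
\begin{aligned}
\mathbf E\sum_{t\ge\tau}I_t
&\le\sum_{s=1}^\infty\mathbf E\big[\mathbb 1_{\tau=s}\,\mathcal H_s\big]
\le\mathbf E\big[\mathbb 1_{\tau<\infty}\log(1/q_N)\big]\\
&\le\mathbf E\big[\mathbb 1_B\log(1/q_N)\big]
=\mathbf P(B)\,H(q)\le\frac{w_\mu\Pi}{a}.
\end{aligned}
$$

Every $t$ with $w_\mu^t\ge a$ satisfies $t\ge\tau$, so the lemma follows. □

**Proof of Theorem 1.** Insert $w_\mu^t=\int_0^1\mathbb 1_{w^t_\mu\ge a}\,da$ into (8), sum over $t$, and apply Lemma 5. All terms are nonnegative, so

$$
\sum_t\mathbf E_\mu I_t\le\int_0^1\min\Big\{\frac{\mathcal H}{w_\mu},\frac\Pi a\Big\}\,da=\Pi\Big(1+\log\frac{\mathcal H}{\Pi}+\mathcal K\Big). \tag{9}
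$$

To evaluate the integral, split it at $a=w_\mu\Pi/\mathcal H$, which is at most one by (6).

It remains to put (9) into the stated forms. Applying $1+\log y\le y$ with $y=\mathcal H/\Pi$ and with $y=1/\Pi$ gives

$$
\sum_t\mathbf E_\mu\mathbf E_\Xi\Delta^2(\xi_t,\Xi_t)\le\min\big\{\mathcal H+\Pi\mathcal K,\ \ 1+\Pi(\log\mathcal H+\mathcal K)\big\}. \tag{10}
$$

This proves (2), because $\mathcal H\le(1+\mathcal H)\log(1+\mathcal H)\le(1+\Pi)\log(1+\mathcal H)$. Next,

$$
\Delta^2(\mu_t,\Xi_t)\le2\Delta^2(\mu_t,\xi_t)+2\Delta^2(\xi_t,\Xi_t).
$$

So Lemma 3 and (10) give (3), and they also bound the same sum by $2(\mathcal K+\mathcal H+\Pi\mathcal K)$.

Suppose now that $w_\mu\le\frac12$, so that $\mathcal K\ge\log2$. Scale the other weights down to total mass $w_\mu$. The result is admissible and its normalized entries are at most $\frac12$, so $\Pi\ge\log2$ as well. With $\mathcal H\le\Pi$ we obtain

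$$
2(\mathcal K+\mathcal H+\Pi\mathcal K)\le2\Big(\frac2{\log2}+1\Big)\Pi\mathcal K\le8\,\Pi\mathcal K. \qquad\square
$$

### 3.3 The one-step inequality

Besides the cumulative bound, Theorem 19 of [Pol06b] asserts that the potential $\mathcal P_t=(1+\Pi_t)[\log(1+\mathcal H_t)+\mathcal K_t]$ satisfies

$$
\mathcal P_t-\mathbf E_{x_t\sim\mu_t}\mathcal P_{t+1}\;\ge\;\mathcal H_t-\mathbf E_{x_t\sim\xi_t}\mathcal H_{t+1}. \tag{11}
$$

The right side equals $I_t\ge0$. The assertion is deduced from Theorem 17 there, which states that $\mathbf E_{x_t\sim\mu_t}\Pi_{t+1}\le\Pi_t$. Both statements fail, even for finite classes and binary observations.

**Example 6** Let $\mathcal C$ consist of

- the true hypothesis, with weight $w_\mu=1/(n+2)$;
- a set $\mathcal C_1$ of $n$ hypotheses, each of weight $w_\mu$;
- a set $\mathcal C_2$ of $n^2$ hypotheses, each of weight $w_\mu/n^2$.

On the first input, $\mu$ and the members of $\mathcal C_1$ predict a fair coin, while the members of $\mathcal C_2$ predict the outcome $1$ with certainty. The hypotheses are made distinct on other inputs. Put $L=\log n$.

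Every normalized admissible vector $q$ has $q(\mathcal C_2)\le q_\mu$. Splitting its entropy according to the three groups gives

$$
H(q)\le\log3+q(\mathcal C_1)L+2q(\mathcal C_2)L\le\log 3+L.
$$

Thus $\mathcal H_1\le\Pi_1\le L+\log3$, and $\mathcal P_1\le(1+o(1))L^2$ as $n\to\infty$.

If $x_1=0$, the posterior is uniform on $\{\mu\}\cup\mathcal C_1$, so $\Pi_2=\mathcal K_2=\log(n+1)\ge L$.

If $x_1=1$, then $\mathcal K_2=\log(n+3)\ge L$, and $\mathcal C_2$ has twice the weight of $\mu$. Deleting $\mathcal C_1$ and normalizing leaves mass $\frac23$ spread evenly over $n^2$ points, so $\Pi_2\ge\frac43L$.

The two outcomes are equally likely under $\mu$. Hence

$$
\mathbf E_\mu\Pi_2\ge\tfrac76L\qquad\text{and}\qquad\mathbf E_\mu\mathcal P_2\ge\tfrac76L^2 .
$$

For large $n$, both $\Pi_t$ and $\mathcal P_t$ increase in expectation at the first step.

One faulty step in [Pol06b] is at the end of the proof of Lemma 18. It uses $u^2-2cuv+v^2\ge0$ for all $c\le1$, although this requires $|c|\le1$.

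The proof of Lemma 5 suggests a smaller potential for which (11) does hold. Put $S(u)=|u|\,H(u/|u|)$, with $S(0)=0$, and define

$$
G_a(w)=\sup\{S(u):u\text{ admissible for }w,\ a|u|\le w_\mu\},\qquad
\Phi_t=\frac1{w^t_\mu}\int_0^1G_a(w^t)\,da .
$$

**Proposition 7** *For any history with $w_\mu^t>0$ and $\mathcal H_t<\infty$, and any input $z_t$, we have $0\le\Phi_t\le\mathcal H_t+\Pi_t\mathcal K_t\le\mathcal P_t$, and (11) holds with $\Phi$ in place of $\mathcal P$.*

**Proof.** We drop the index $t$ and write $w^x$ for the posterior after the next observation $x$. By (5), $S(u)=\min_q\sum_\nu u_\nu\log(1/q_\nu)$, where $q$ ranges over distributions. So $S$ is nondecreasing in each coordinate, and the mean of $S$ at a random vector is at most $S$ at the mean vector.

Monotonicity gives $G_a(w)\le H(w)$, with equality for $a\le w_\mu$. The definition of $\Pi$ gives $G_a(w)\le w_\mu\Pi/a$. Splitting the integral at $a=w_\mu$ shows that $\Phi\le\mathcal H+\Pi\mathcal K$, which is at most $\mathcal P$ as in (2).

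Fix $a$ and $\varepsilon>0$. Since $\mathbf E_{x\sim\xi}w^x=w$, we have $\mathbf E_{x\sim\xi}H(w^x)\le\mathcal H$, so $G_a(w^x)$ is almost surely finite. Choose $u^x$ feasible for $G_a(w^x)$ with $S(u^x)\ge G_a(w^x)-\varepsilon$. This can be done measurably: by approximation from below and Fatou's lemma, the supremum may be restricted to the countably many vectors $(c_\nu w^x_\nu)_\nu$ with $c$ rational and finitely supported.

The constraints are linear, so $\bar u=\mathbf E_{x\sim\xi}u^x$ is feasible for $G_a(w)$. Hence

$$
\mathbf E_{x\sim\xi}G_a(w^x)-\varepsilon\le\mathbf E_{x\sim\xi}S(u^x)\le S(\bar u)\le G_a(w).
$$

Thus $G_a(w)-\mathbf E_{x\sim\xi}G_a(w^x)\ge0$ for every $a$. For $a\le w_\mu$, this difference is at least $H(w)-\mathbf E_{x\sim\xi}H(w^x)$, because $G_a(w)=H(w)$ and $G_a(w^x)\le H(w^x)$.

Integrate over $a$ and divide by $w_\mu$. Where $\mu(x)>0$ we have $\xi(x)/w_\mu=\mu(x)/w_\mu^x$, and where $\mu(x)=0$ we have $G_a(w^x)=0$. The result is (11) for $\Phi$. □
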